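# ACCURATE PROBABILITIES OF OPTIMALITY CAN SLOW DOWN NON-REPLACEMENT FUNCTION SPACE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-Replacement Function Space Sampling (NRFS) is a Bayesian optimization strategy that evaluates the unobserved candidate most likely to be the optimizer. It estimates these probabilities from $M$ posterior samples. We ask whether a more accurate estimate leads to the optimizer sooner, and show that the opposite can happen. For a correctly specified Brownian prior on a grid of size $N$, NRFS evaluates the exact minimizer after $O(\min\{M\log^4N,\sqrt N\log^2N\})$ queries in expectation. A fixed number of samples therefore gives a polylogarithmic search. With exact probabilities, or with $M\ge N^{1/2+\alpha}$ for a fixed $\alpha>0$, it needs a positive power of $N$ queries with probability tending to one. The cause is that an unexpectedly good observation restarts the search at a much finer scale, and these restarts multiply like a supercritical branching process.

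## 1 INTRODUCTION

Bayesian optimization (BO) uses a Gaussian process (GP) posterior to decide where to evaluate an expensive function. The posterior assigns each candidate a probability of optimality (PO). Thompson sampling draws the next query from this distribution (Thompson, 1933). NRFS (Anonymous, 2027) conditions on the optimizer not having been evaluated and selects the mode. This is the greedy way to increase the *cumulative PO*, the probability that the optimizer is among the points evaluated so far.

The mode is estimated from the optimizers of $M$ sampled functions. The NRFS paper treats $M$ as an accuracy parameter and raises it when evaluations are costly. However, $M$ also changes the policy: $M=1$ is Thompson sampling without repeated queries, and $M=\infty$ is the intended greedy rule. Which of them reaches the optimizer first?

We answer this for Brownian motion, the original BO model of Kushner (1964). On a grid of size $N$, one sample per step drives the cumulative PO to one within $\log^5N$ queries. The exact rule maximizes the increase of that quantity at every step, yet leaves it at $o(1)$ after a power of $N$ queries. The model has no noise and no misspecification.

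Section 2 gives the setting and earlier work, Section 3 presents the results and supporting lemmas, and Section 4 concludes. The Appendix contains the proofs.

## 2 BACKGROUND

Let $\mathcal X=\{0,\dots,N\}$ with $N\ge2$. Let $f$ be standard Brownian motion restricted to $\mathcal X$, with almost surely unique minimizer $x^*$. After rescaling, this is Brownian motion on a grid of spacing $1/N$ in $[0,1]$.

The initial data $\mathcal D_0$ consist of $f(0)$ and $f(N)$. After $n$ further noise-free queries, the data are $\mathcal D_n$, the observed sites are $X_n$, and the best value is $Y_n^*$. A *gap* is the open interval between consecutive observed sites. The posterior consists of independent bridges over the gaps. We study the hitting time
$$\tau=\min\{n:x^*\in X_n\},$$
so the cumulative PO after $T$ queries is $P(\tau\le T)$.

**Related work.** Hennig & Schuler (2012) base entropy search on the distribution of the optimizer. The closest analysis of querying its mode is by Wang et al. (2016). They treat the candidates as independent and plug in an estimate of the optimal value. This turns the rule into a confidence-bound method, for which they prove regret bounds. Geminiani & Klein (2026) train a network to predict PO. The convergence theorem of Anonymous (2027) concerns a closed-form substitute for NRFS. We know of no earlier hitting-time analysis of the exact PO rule under a correlated GP prior.

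For Brownian motion, Calvin et al. (2017) give an algorithm whose error decays faster than any polynomial. Grill et al. (2018) reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ queries with a purpose-built optimistic method. Our upper bound does not improve on that method. It borrows their idea of counting near-optimal points at each scale. It also uses the equality in law of the optimizer and a posterior sample of it, as in Russo & Van Roy (2014). The recent noise-free rates for Thompson sampling of Wang et al. (2026) concern worst-case objectives in a reproducing kernel Hilbert space.

Our lower bound uses a local limit theorem of Caravenna & Chaumont (2013). It also exploits a cusp in the density of the minimizer, which is classical for Brownian motion with a V-shaped drift (Bhattacharya & Brockwell, 1976).

## 3 THE HITTING TIME OF NON-REPLACEMENT SAMPLING

### 3.1 Probability of optimality and its estimate

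Given data $\mathcal D$, write $p(x)=P(x^*=x\mid\mathcal D)$. Let $\hat p$ be its maximum over unobserved sites, and let $\pi$ be its normalized restriction to those sites.

NRFS with $M$ samples draws $M$ independent posterior paths conditioned to go below the current best value. It queries their most frequent minimizer, with ties broken arbitrarily. Equivalently, it queries a mode of $M$ independent draws from $\pi$. For $M=\infty$ it queries a maximizer of $\pi$. This is the criterion in equation (9) of Anonymous (2027), estimated with joint sample paths. We do not analyze that paper's closed-form, marginal-sampling, smoothed or look-ahead variants.

Fix $\eta\in(0,1/2]$. An unobserved site is *admissible* if $p(x)\ge(1-\eta)\hat p$. A possibly randomized strategy is *$\eta$-greedy* if it queries only admissible sites. Strategies run until all sites have been observed.

### 3.2 Theoretical analysis and convergence rates

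**Theorem 1.** *There are absolute constants $\theta,\eta>0$ such that the following hold as $N\to\infty$.*

*(a) Every $\eta$-greedy strategy, including exact NRFS, satisfies $P(\tau\le N^{\theta/2})\to0$.*

*(b) For each fixed $\alpha\in(0,1/2]$, NRFS with $M\ge N^{1/2+\alpha}$ satisfies $P(\tau\le N^{\theta\alpha})\to0$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every $1\le M\le\infty$, NRFS satisfies*
$$\mathbb E[\tau]\le C\min\{M\log^4N,\ \sqrt N\log^2N\}.$$

The proof of **Theorem 1** follows the search inside configurations that we call wells. Informally, a well is an observation far below both of its neighbors.

Throughout, $K$ is a sufficiently large absolute constant and $\kappa\ge3K$ is an auxiliary parameter. Constants $c,C>0$ depend on neither, unless a subscript says so. A scale is *large* if it exceeds a threshold that may depend on all fixed parameters. Intervals of sites are understood to be intersected with $\mathcal X$.

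For a set of sites $I$, put $S_I(v)=P(f>v\text{ on }I\mid\mathcal D)$. For an observed site $z$ and an adjacent observed site $e$, put
$$D_e=|e-z|,\qquad \Delta_e=f(e)-f(z),\qquad \mu_e=\Delta_e/D_e.$$
Define the box
$$Q(s)=\{(x,y):|x-z|\le s,\ |y-f(z)|\le\sqrt s\}.$$
An *$s$-extension* of $\mathcal D$ is obtained by adding any number of observations lying in $Q(s)$. Its *cluster* $[l,r]$ is the smallest interval containing $z$ and the added sites. For a scale $L$, write $L_*=L/K^2$.

**Definition.** The data have an *interior well* of scale $L$ at $z$ if the two observed neighbors of $z$ can be labeled $a,b$ so that:

- **(W1)** $D_a=L$ and $K\sqrt L\le\Delta_a\le2K\sqrt L$.
- **(W2)** $\Delta_b\ge K\sqrt L$ and $\mu_b\le1/(K\sqrt L)$. Moreover, $\kappa^{-1}\le(f(b)-y)/\sqrt{|b-x|}\le\kappa$ for all $(x,y)\in Q(L_*)$.
- **(W3)** Let $I$ be the set of sites not strictly between $a$ and $b$. Then $O(u)=S_I(f(z)-u)$ satisfies $0<O(0)\le20\,O(-K\sqrt L/2)$.
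- **(W4)** In every $L_*$-extension, all admissible sites are within distance $L$ of $z$.

For such a well set $m=1$ and $\lambda=2\mu_a\mu_bO(0)$. The initial data have a *boundary well* of scale $L$ if (W2) holds with $z=0$ and $b=N$. In that case set $m=0$ and $\lambda=\mu_b$.

Counting queries from the creation of a well, let $T(s)$ be the index of the first observation outside $Q(s)$. The *lifetime* of the well is $T(L_*)$.

**Lemma 1.** *In an $s$-extension of a well, with $s\le L_*$ large, we have $\hat p\ge c\lambda s^{(m-1)/2}$. For integers $1\le t\le2L_*$,*
$$p(r+t)\le C\lambda\,t^{-1/2}(\sqrt t+\sqrt s)^m\exp\Big(-\frac{(f(r)-f(z))_+^2}{8t}\Big).$$
*The symmetric bound holds to the left of an interior well. Condition (W4) is not needed.*

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $\delta(\varepsilon)\in(0,\min\{\varepsilon,K^{-4}\}]$ and $\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $L$ is large, then in every $\delta(\varepsilon)L$-extension of a well of scale $L$, all admissible sites are within $\varepsilon L$ of $z$. For interior wells, $\delta$ and $\eta_0$ do not depend on $\kappa$. For boundary wells, one can take $\eta_0=1/2$.*

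**Lemma 1** gives the order of magnitude of PO near a cluster. **Lemma 2** is the restart effect: after a well appears, the strategy must pass through many scales to leave it. The next two lemmas show that each passage can create another well. Write $\delta_*=\delta(K^{-2})$, and assume from now on that $\eta$ is small enough for this instance of **Lemma 2**.

**Lemma 3.** *There are absolute constants $c_1,\rho_0\in(0,1)$ as follows. Start an $\eta$-greedy strategy from an $s$-extension of a well, with $s\le L_*/9$ large. With probability at least $\rho_0$, it selects a site at distance at least $c_1s$ from the current cluster while the data are still a $9s$-extension.*

**Lemma 4.** *In a $9s$-extension of a well, with $s$ large, let an admissible site $z'$ have distance $t$ from the cluster, where $c_1s\le t\le\delta_*L/(9K^2)$. With probability at least $\rho_1=\rho_1(K)>0$, observing $f(z')$ creates an interior well of scale $t$ at $z'$ whose box $Q'(t/K^2)$ lies in $Q(9K^2t)$.*

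Set $\Psi(J)=P(\mathrm{Bin}(J,\rho_0\rho_1/2)\ge2)-1/J$, which tends to one as $J\to\infty$.

**Lemma 5.** *For each $J$ there are $\Gamma>1$ and $\eta_1>0$ such that the following holds for every $\eta$-greedy strategy with $\eta\le\eta_1$ and every large $L$. Suppose each interior well of scale at least $L/\Gamma$ has lifetime at least $n$ with conditional probability at least $1/2$. Then a well of scale $L$ has lifetime at least $2n$ with conditional probability at least $\Psi(J)$. If this well is interior, $\Gamma$ and $\eta_1$ do not depend on $\kappa$. If it is a boundary well, one can take $\eta_1=1/2$.*

By **Lemma 5**, multiplying the scale by a constant doubles the lifetime, which yields **Theorem 1**. For **Theorem 2** we use a counting statement. Put $H_j=C_1\sqrt{2^{j+1}\log N}$ for $0\le j\le\log_2N$.

**Lemma 6.** *For a suitable absolute constant $C_1$, there is a set $\mathcal G$ of functions with $P(f\notin\mathcal G)\le N^{-10}$ and the following properties.*

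*(i) Every $\tilde f\in\mathcal G$ satisfies $|\tilde f(x)-\tilde f(x')|\le C_1\sqrt{|x-x'|\log N}$.*

*(ii) Call an unobserved site* live *if it minimizes some $\tilde f\in\mathcal G$ that agrees with $\mathcal D_n$. Suppose a live site is within $2^{j+1}$ of an observed site $e$. Then $f(e)\le Y_n^*+H_j$, and every $2^j$-separated set of observed sites with values at most $Y_n^*+3H_j$ has at most $C\log^2N$ elements.*

The lemmas are proved in Appendix A.2 and the theorems in Appendix A.3. Unlike the regret analyses of closed-form substitutes for PO, these proofs keep the posterior correlations, which are what produce the cusp. The tolerance $\eta$ is a fixed constant, so **Theorem 1** applies to any method that maximizes a sufficiently accurate relative approximation of PO.

## 4 CONCLUSION & FUTURE RESEARCH

The number of posterior samples in NRFS controls exploration as well as accuracy. Under a Brownian prior, increasing it changes the hitting time from polylogarithmic to polynomial in the grid size.

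The result is asymptotic. The exponent $\theta$ from the proof is very small, so we make no claim about any particular grid size. **Theorem 2** bounds the true exponent by $1/2$, and its value remains open. So do the behavior for $M$ between polylogarithmic and $\sqrt N$, and the behavior under smoother priors.

## A APPENDIX

### A.1 Integral form of the probability of optimality

Let $g_n$ be the $\mathcal N(0,n)$ density. Let $\psi_n(h,k)$ be the probability that a Gaussian random walk bridge from $h$ to $k$ in $n$ steps is positive at times $1,\dots,n-1$. For $k>0$ define
$$q_n(k)=g_n(k)\psi_n(0,k),\qquad \bar q_n(k)=\sqrt2\,(k/n)\,g_n(k),$$
and set $q_n(k)=0$ for $k\le0$. The proofs use four properties.

**Property 1.** *The functions $S_I$, $q_n$ and $\psi_n(0,\cdot)$ are log-concave. Both $S_I(v)$ and $\psi_n$ are nondecreasing in the values on which the path is conditioned.*

The first statement follows because marginals of log-concave functions are log-concave (Prékopa, 1973). The second holds because a bridge is the linear interpolant of its endpoint values plus a centered bridge whose law does not depend on them.

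**Property 2.** *Let $n\to\infty$ with $k/\sqrt n$ in a compact subset of $(0,\infty)$. Then $q_n(k)\sim\bar q_n(k)$. If also $h\to\infty$ with $h/\sqrt n$ bounded, then $\psi_n(h,k)\sim1-e^{-2hk/n}$. Both relations are uniform.*

For the standard Gaussian walk, Theorem 5.1 of Caravenna & Chaumont (2013) states that, uniformly for $0\le h=o(\sqrt n)$ and $k\ge0$,
$$g_n(k-h)\psi_n(h,k)=\frac{V(h)}{\sqrt\pi\,n}\Big(\frac k{\sqrt n}e^{-k^2/2n}+o(1)\Big).$$
Here $V$ is the ladder-height renewal function. It satisfies $V(0)=1$ and $V(h)\sim\sqrt2h$, since the mean ladder height is $1/\sqrt2$ (Feller, 1971, Chapter XVIII). This covers $h=o(\sqrt n)$. When $h/\sqrt n$ has a positive limit, the claim follows from convergence to the Brownian bridge and the reflection principle. Passing to subsequences gives uniformity.

**Property 3.** *For all $n\ge1$ and $k>0$, $q_n(k)\le Cn^{-1}e^{-k^2/4n}$. In particular, $q_n(k)\le Ck^{-2}$ and $\int q_n\le Cn^{-1/2}$.*

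By Property 2, $\psi_n(0,k)\asymp n^{-1/2}$ at $k=\sqrt n$ and $k=2\sqrt n$. Property 1 then gives $\psi_n(0,k)\le Cn^{-1/2}e^{Ck/\sqrt n}$ for all $k>0$, which suffices.

**Property 4.** *In an $s$-extension, for $u>\sqrt s$, the probability that $f\le f(z)-u$ somewhere in the cluster is at most $s/(u-\sqrt s)^2$. The same bound holds for $f\ge f(z)+u$.*

A gap of length $n$ contributes at most $e^{-2(u-\sqrt s)^2/n}\le n/(2(u-\sqrt s)^2)$, and the lengths sum to at most $2s$.

Now consider an extension of a well. Let $e$ and $e'$ be the right and left neighbors of $z$ at the creation of the well. Set
$$W(u)=S_{[l,r]}(f(z)-u),\qquad A(u)=S_{(e',l)}(f(z)-u).$$
For a boundary well set $A=O=1$. Let $r<x<e$. Conditioning on $f(x)=f(z)-u$ and using independence of the gaps gives
$$p(x)=\int_0^\infty q_{x-r}\big(f(r)-f(z)+u\big)\,W(u)A(u)O(u)B_x(u)\,du,\tag{1}$$
where
$$B_x(u)=\frac{q_{e-x}(\Delta_e+u)}{g_{e-r}(f(e)-f(r))}.$$
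Either of $a,b$ may be the right neighbor, so by reflection it is enough to treat sites on the right.

Since $\log O$ is concave and nondecreasing, (W3) implies
$$1\le O(u')/O(u)\le e^{6(u'-u)/(K\sqrt L)}\qquad(0\le u\le u').\tag{2}$$
Condition (W2) implies $D_b\ge K^2L$. Both neighbors therefore satisfy $D_e\ge L$, $\Delta_e\ge K\sqrt L$ and $\mu_e\le2/\sqrt{L_*}$. Expanding $k^2/n$ gives, for $\gamma\le1$,
$$\Big|\log\frac{g_n(k)}{g_{D_e}(\Delta_e)}\Big|\le C\sqrt\gamma\quad\text{if }|n-D_e|\le4\gamma L_*,\ \ |k-\Delta_e|\le10\sqrt{\gamma L_*}.\tag{3}$$
The bounds involving $\kappa$ in (W2) make Property 2 applicable to the gap ending at $b$. In that use, $\kappa$ affects only the meaning of "large".

### A.2 Proof of Lemmas

#### A.2.1 Proof of Lemma 1

*Proof.* Let $x=r+t$. Property 2 and (3) give $B_x(u)\asymp\mu_e$ for $0\le u\le10\sqrt{L_*}$. For an interior well, Property 2 also gives
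$$A(u)\asymp\mu_{e'}u\qquad(2\sqrt s\le u\le10\sqrt{L_*}).\tag{4}$$
The implied constants are absolute. Use monotonicity of $A$ below this range, log-concavity of $A$ and $B_x$ above it, and (2). For all $u\ge0$ we obtain
$$A(u)O(u)B_x(u)\le C\lambda(u+\sqrt s)^me^{Cu/\sqrt{L_*}}.$$
Put $h=f(r)-f(z)+u$ in (1). Property 3 and $W\le1$ give
$$p(x)\le C\lambda\int_{(f(r)-f(z))_+}^\infty t^{-1}(h+2\sqrt s)^me^{-h^2/4t+Ch/\sqrt t}\,dh,$$
which implies the upper bound.

For the lower bound take $t=\lceil s\rceil$ and restrict (1) to $4\sqrt t\le h\le5\sqrt t$. There $q_t(h)\ge c/t$ and $3\sqrt t\le u\le6\sqrt t$. Hence $W\ge3/4$ by Property 4, and $AOB_x\ge c\lambda t^{m/2}$. Integration gives the claim. ∎

#### A.2.2 Proof of Lemma 2

*Proof.* **Case 1: boundary well.** Take $\delta\le\min\{\varepsilon/2,K^{-4}\}$ and an unobserved $x\ge\varepsilon L$. By Property 3 and (W2), $B_x\le C_\kappa N^{-1/2}\le C_\kappa\lambda$. Thus (1) gives $p(x)\le C_\kappa\lambda(\varepsilon L)^{-1/2}$. Lemma 1 gives $\hat p\ge c\lambda(\delta L)^{-1/2}$, so $p(x)<\hat p/2$ when $\delta$ is small.

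**Case 2: interior well.** By (W4), we need only consider unobserved sites $x=z+t$ with $t=\xi L$ and $0<\xi\le1$. Let $\chi$ have density $\sqrt{2/\pi}\,y^2e^{-y^2/2}$ on $(0,\infty)$. Define $F(\xi)=\mathbb E\,G(\sqrt t\chi)$, where
$$G(u)=\frac{\bar q_{D_e-t}(\Delta_e+u)}{\bar q_{D_e}(\Delta_e)}\cdot\frac{1-e^{-2u(\Delta_{e'}+u)/D_{e'}}}{2\mu_{e'}u}\cdot\frac{O(u)}{O(0)}.$$

*Step 1: approximation.* Fix $\xi_0>0$. We claim that $|p(x)/\lambda-F(\xi)|$ is as small as desired, uniformly over wells, $\delta L$-extensions and $\xi\ge\xi_0$, once $\delta$ is small independently of $\kappa$ and $L$ is large.

Put $w=u/\sqrt L$. By (1), $2p(x)/\lambda$ is the integral in $w$ of the product of
$$Lq_{x-r}(f(r)-f(z)+u),\qquad W,\qquad \frac A{\mu_{e'}\sqrt L},\qquad \frac O{O(0)},\qquad \frac{B_x}{\mu_e}.$$
For large $L$, each of the last three factors is at most $C_Ke^{C_Kw}$. For $O$ this is (2). For $B_x$ with $e=a$ it follows from Property 3. For $A$, and for $B_x$ with $e=b$, it follows from Property 2 on $w\le2$ together with Property 1. Property 3 also bounds the first factor, so the product is at most $C_{K,\xi_0}e^{C_Kw-w^2/8}$. We may therefore restrict $w$ to a compact subset of $(0,\infty)$.

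On that set, Property 4 gives $W\to1$ as $\delta\to0$. Property 2 replaces $q$ by $\bar q$ and $A$ by its Brownian expression. The only exception is $e=a$ with $(a-x)/L$ small. In that case both $Lq_{a-x}(\Delta_a+u)$ and $L\bar q_{a-x}(\Delta_a+u)$ are uniformly small, by Property 3 and the formula for $\bar q$.

Finally, replace both cluster endpoints by $(z,f(z))$. By (3) and the explicit expressions, the error vanishes with $\delta$, uniformly in $\kappa$. The resulting integral for $p(x)/\lambda$ equals $F(\xi)$, because $\bar q_{D_e}(\Delta_e)=\sqrt2\mu_eg_{D_e}(\Delta_e)$ and $\sqrt2\,u\,\bar q_t(u)$ is the density of $\sqrt t\chi$.

*Step 2: the cusp.* We show that
$$F(\xi)\le1-c_0\sqrt\xi\tag{5}$$
for an absolute $c_0\in(0,1)$.

The factor of $G$ associated with $a$ is at most $e^{u/\Delta_a}/(1+\mu_au)$. If $e'=a$, this follows from $1-e^{-2y}\le2y/(1+y)$. If $e=a$, note that $\bar q_n(k)$ increases in $n$ for $n\le k^2/3$, and that
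$$\bar q_L(\Delta_a+u)/\bar q_L(\Delta_a)\le(1+u/\Delta_a)e^{-\mu_au}.$$
On either side, the factor associated with $b$ is at most $(1+u/\Delta_b)(1-t/D_b)^{-3/2}$. Together with (2), these bounds give
$$G\le\frac{e^{8w/K+2\xi/K^2}}{1+Kw}\le\frac1{1+w}+\big(e^{8w/K+2\xi/K^2}-1\big).$$
Substituting $w=\sqrt\xi\chi$ yields
$$F(\xi)\le1-\sqrt\xi\,\mathbb E\frac{\chi}{1+\chi}+\frac{C\sqrt\xi}K.$$
This proves (5) for large $K$.

*Step 3: comparison.* As $\xi\to0$, $G(\sqrt t\chi)\to1$ uniformly over wells and bounded $\chi$. Since $G\ge0$, we can choose $\xi_0<\varepsilon/2$, independently of $\kappa$, so that $F\ge1-c_0\sqrt\varepsilon/4$ on $[\xi_0,2\xi_0]$. Make the error in Step 1 at most $c_0\sqrt\varepsilon/8$. Then
$$\hat p\ge\big(1-\tfrac38c_0\sqrt\varepsilon\big)\lambda,\qquad p(x)\le\big(1-\tfrac78c_0\sqrt\varepsilon\big)\lambda\quad(\xi\ge\varepsilon).$$
The lemma follows with $\eta_0=c_0\sqrt\varepsilon/4$. ∎

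#### A.2.3 Proof of Lemma 3

*Proof.* Let $E$ be the event that
$$|f(x)-f(z)|\le3\sqrt s\ \text{ for }|x-z|\le9s,\qquad f(x)\ge f(z)+\sqrt s\ \text{ for }2s\le|x-z|\le9s.$$
Inside the starting cluster, these requirements hold with probability at least $1/2$ by Property 4.

To its right, a Brownian motion started at any point of $Q(s)$ meets the requirements with probability at least $c$, by scaling. On $[r,z+9s]$, the posterior bridge has density
$$g_{e-z-9s}(f(e)-y)\big/g_{e-r}(f(e)-f(r))$$
with respect to that motion, where $y$ is the final value. By (3), this density is at least $c$ on the event in question. The left side, if present, is treated in the same way. The three parts are independent, so $P(E)\ge\rho_0$ for an absolute $\rho_0>0$.

On $E$, consider the first query farther than $9s$ from $z$, and suppose it lies on the right. The data before it form a $9s$-extension. Let $r$ now denote the right end of their cluster. If $r\le z+2s$, the query has distance at least $7s$ from the cluster. Otherwise $f(r)\ge f(z)+\sqrt s$, and Lemma 1 gives
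$$p(r+t)/\hat p\le C\sqrt{s/t}\,e^{-s/8t}\qquad(t\le s).$$
This is below $1/2$ for $t<c_1s$, with $c_1$ absolute. Such sites are not admissible. ∎

#### A.2.4 Proof of Lemma 4

*Proof.* Assume $z'=r+t$. Its value is Gaussian, with variance in $[t/2,t]$ and mean in $[f(r),f(r)+\sqrt t]$. With probability at least $\rho_1(K)$, the observed value $y'$ therefore satisfies
$$K\sqrt t\le f(r)-y'\le2K\sqrt t.$$
We check that this creates a well with $a'=r$ and $b'=e$. Condition (W1) is immediate. Since $c_1$ is absolute, taking $K$ large ensures $3\sqrt s\le K\sqrt t/100$. It follows that
$$Q'(t/K^2)\subset Q(9K^2t)\subset Q(\delta_*L)\subset Q(L_*).\tag{6}$$

*Condition (W2).* The new height $f(e)-y'$ is at least $\Delta_e\ge K\sqrt t$. The new slope lies in $[\mu_e,4\mu_e]$, and $4\mu_e\le8K/\sqrt L\le1/(K\sqrt t)$ because $t\le L/(9K^6)$. If $e=b$, the bounds involving $\kappa$ are inherited through (6). If $e=a$, the relevant ratio lies in $[K/2,3K]$.

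*Condition (W3).* Put $u_1=f(z)-y'$ and $u_2=u_1-K\sqrt t/2\ge0.49K\sqrt t$. The new outer function is $O'(u)=(WAO)(u_1+u)$. Property 4 gives $W(u_2)\ge1/2$, and (2) gives $O(u_1)\le2O(u_2)$.

For an interior parent, compare the two endpoint heights entering $A$ at $u_1$ and at $u_2$. Their ratios are at most $2.1$ and $1.1$. Property 2 and concavity of $1-e^{-y}$ then give $A(u_1)\le3A(u_2)$. Thus $0<O'(0)\le12\,O'(-K\sqrt t/2)$.

*Condition (W4).* Put $\Lambda=\lambda t^{(m-1)/2}$. The two new slopes are at least $K/\sqrt t$ and $\mu_e$. By (2), (4) and $W(u_1)\ge1/2$, the new well has $\lambda'\ge cK^{m+1}\Lambda$.

Take any $t/K^2$-extension of the new data. Mark its quantities "new", and mark those from just before the query $z'$ "old". Lemma 1 does not use (W4), so it applies at $z'$ and gives
$$\hat p_{\rm new}\ge cK^{m+1}\Lambda.\tag{7}$$
An unobserved site $x$ with $|x-z'|>t$ falls into one of three cases.

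**Case 1: $x>z+L_*$.** By (6), the data form a $\delta_*L$-extension of the parent well. Lemma 2 shows that $x$ is not admissible.

**Case 2: $z'+t<x\le z+L_*$.** The site is at least $t/2$ from the parent's current cluster. Lemma 1 for the parent, with $9K^2t$ in place of $s$, gives $p_{\rm new}(x)\le CK^m\Lambda$.

**Case 3: $x<r$.** Under the old posterior, the mean on $[r,r+2t]$ is at least $f(r)\ge y'+K\sqrt t$. For large $K$, the path exceeds $y'+\sqrt t/K$ throughout this interval with probability at least $1/2$. On that event it lies above every observation added since the old data. Conditioning on its values at those sites and using Property 1 gives
$$S^{\rm old}_{(r,e)}(v)\ge\tfrac12S^{\rm new}_{(r,e)}(v)\qquad\text{for all }v.$$
The two posteriors agree off $(r,e)$, and under either one
$$p(x)=\mathbb E\big[\mathbf 1\{x\text{ minimizes }f\text{ off }(r,e)\}\,S_{(r,e)}(f(x))\big].$$
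Admissibility of $z'$ and Lemma 1 now give
$$p_{\rm new}(x)\le2p_{\rm old}(x)\le4p_{\rm old}(z')\le C\Lambda.$$

In Cases 2 and 3, (7) implies $p_{\rm new}(x)\le(C/K)\hat p_{\rm new}$. For large $K$, the site is not admissible. ∎

#### A.2.5 Proof of Lemma 5

*Proof.* Let $c_2$ be a small absolute constant. Set $\varepsilon_{J+1}=\delta_*$ and, for $j=J,\dots,1$, define
$$\sigma_j=\tfrac19\,\delta\Big(\frac{\varepsilon_{j+1}}{9K^2}\Big),\qquad \varepsilon_j=\delta\Big(\frac{c_2\sigma_j}{J^2}\Big).$$
Let $\eta_1$ be the smallest $\eta_0$ in these finitely many uses of Lemma 2, and let $\Gamma=1/(c_1\sigma_1)$. Write $T_j=T(\varepsilon_jL)$, so that $T_1\le\dots\le T_{J+1}\le T(L_*)$.

Call $j$ *bad* if the data at time $T_j$ are not a $\sigma_jL$-extension. By Lemma 2, query $T_j$ is within $d=c_2\sigma_jL/J^2$ of $z$. Under the posterior at the creation of the well, the mean of $f-f(z)$ on that neighborhood is at most $2\sqrt d$ in absolute value. The maximal inequality for the centered bridges gives
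$$P\Big(\max_{|x-z|\le d}|f(x)-f(z)|>\sqrt{\sigma_jL}\Big)\le\frac{Cd}{\sigma_jL}\le J^{-2}.$$
Hence some index is bad with probability at most $1/J$.

Condition on the history at $T_j$, and suppose $j$ is not bad. By Lemma 3, with probability at least $\rho_0$ the strategy takes a step of length $t\ge c_1\sigma_jL$ from a $9\sigma_jL$-extension. Consider the first such step, which is recognized before its value is observed. Lemma 2 gives $t\le\varepsilon_{j+1}L/(9K^2)$.

By Lemma 4, with conditional probability at least $\rho_1$ this step creates a well of scale at least $L/\Gamma$ whose box lies in $Q(\varepsilon_{j+1}L)$. That well is created after $T_j$, and its lifetime ends no later than $T_{j+1}$. By hypothesis, its lifetime is at least $n$ with conditional probability at least $1/2$.

Let $Z_j$ indicate that $j$ is bad or $T_{j+1}-T_j\ge n$. It is determined by the history at $T_{j+1}$. Given the history at $T_j$, it equals one with probability at least $\rho_0\rho_1/2$. Therefore $\sum_jZ_j$ stochastically dominates $\mathrm{Bin}(J,\rho_0\rho_1/2)$. If this sum is at least two and no index is bad, the lifetime is at least $2n$. ∎

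#### A.2.6 Proof of Lemma 6

*Proof.* Let $\mathcal G$ consist of the functions satisfying (i) and
$$\#\{x:\tilde f(x)\le\min\tilde f+H\}\le CH^2\log N\qquad\text{for all }H\ge1.\tag{8}$$
Condition (i) fails with probability at most $N^{-10}/2$ by a Gaussian union bound.

For (8), it suffices to consider integers $H\le N$. Fix a site $i$ and a direction. Follow the walk from $i$, recording successive visits to $(-\infty,f(i)+H]$ that are at least $H^2$ steps apart. After each visit, the walk is below $f(i)$ exactly $H^2$ steps later with conditional probability at least $P(\mathcal N(0,1)<-1)$.

If $i=x^*$ and more than $(k+1)H^2$ sites in that direction have value at most $f(i)+H$, the first $k$ of these trials all fail. This has probability at most $e^{-ck}$. Taking $k$ of order $\log N$ and a union bound proves the probability estimate.

For (ii), let $\tilde f$ witness that the site is live. Then
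$$Y_n^*\le f(e)\le\min\tilde f+H_j\le Y_n^*+H_j.$$
The open neighborhoods of radius $2^{j-1}$ around the separated sites are disjoint, and each contains at least $2^{j-1}$ sites. On them, $\tilde f\le\min\tilde f+5H_j$. By (8), there are at most $C\log^2N$ such neighborhoods. ∎

### A.3 Proof of Theorems

#### A.3.1 Proof of Theorem 1

*Proof.* Choose $J_0$ with $\Psi(J_0)\ge1/2$. Let $\Gamma$ and $\eta=\eta_1$ be given by Lemma 5 for interior wells, and put $\theta=\log2/(2\log\Gamma)$. These constants do not depend on $\kappa$.

Every lifetime is at least one. By induction with Lemma 5, there is $L_0=L_0(\kappa)$ such that each interior well of scale at least $L_0\Gamma^k$ has lifetime at least $2^k$ with conditional probability at least $1/2$.

Fix $\alpha\in(0,1/2]$, $\kappa$ and $J$, and put $L=N^\alpha$. Reflect the domain if necessary so that $f(0)<f(N)$. On the event
$$E_\kappa=\{2/\kappa\le|f(N)-f(0)|/\sqrt N\le\kappa/2\},$$
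the initial data form a boundary well of scale $L$ for large $N$. Apply Lemma 5 to this well, using the preceding bound for interior wells. With conditional probability at least $\Psi(J)$, its lifetime is at least $c_{\kappa,J}L^{2\theta}>N^{\theta\alpha}$.

Until the lifetime ends, every query is within $\sqrt N$ of an endpoint. By the arcsine law, $x^*$ lies there with probability $o(1)$. Every $\eta$-greedy strategy therefore satisfies
$$\liminf_{N\to\infty}P\big(\min\{\tau,T(L_*)\}>N^{\theta\alpha},\ E_\kappa\big)\ge P(E_\kappa)\Psi(J).\tag{9}$$
The right side does not depend on $N$ and tends to one as $\kappa,J\to\infty$. Taking $\alpha=1/2$ proves (a).

For (b), modify NRFS by replacing any inadmissible choice with an exact maximizer. The modified strategy satisfies (9). On $E_\kappa$, until the lifetime ends, Lemma 1 gives
$$\max\pi\ge\hat p\ge c_\kappa N^{-(1+\alpha)/2}.$$
By Chernoff's inequality, a mode of $M$ samples is inadmissible with probability at most
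$$N\exp(-c\eta^2M\max\pi)\le N\exp(-c_\kappa\eta^2N^{\alpha/2}).$$
Summing over at most $N$ steps, the probability that $E_\kappa$ holds and a replacement occurs during the lifetime tends to zero. Thus (9) also holds for unmodified NRFS. ∎

#### A.3.2 Proof of Theorem 2

*Proof.* Let $\mathcal F_n$ be the history after $n$ queries. For finite $M$, the selected site has empirical frequency at least $1/\min\{M,N\}$. Markov's inequality gives, for each set $I$ of sites,
$$P(x_{n+1}\in I\mid\mathcal F_n)\le\min\{M,N\}\,\pi(I).\tag{10}$$
This also holds for $M=\infty$, because $\max\pi\ge1/N$.

Call time $n$ *typical* if $P(f\notin\mathcal G\mid\mathcal F_n,\tau>n)\le N^{-5}$. By Lemma 6,
$$P(\tau>n,\ n\text{ is not typical})\le N^{-5}.$$
At a typical time, the sites that are not live have total $\pi$-mass at most $N^{-5}$.

**The bound $M\log^4N$.** Let $M<\infty$. Consider the gaps with length in $[2^j,2^{j+1})$ that contain a live site. Their left endpoints are $2^j$-separated, so by Lemma 6 there are at most $C\log^2N$ of them. In total, at most $n_0=C\log^3N$ gaps contain live sites.

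Split each gap into two halves. For an unobserved site $y$, let $\phi(y)$ be the $\pi$-mass of the sites in its half that are at least as close as $y$ to that half's observed endpoint. Within each half, the sites with $\phi\le\gamma$ have mass at most $\gamma$. At a typical time, therefore,
$$\pi\{\phi\le\gamma\}\le2n_0\gamma+N^{-5}.$$
Take $\gamma=1/(8n_0M)$. By (10), $\phi(x_{n+1})>\gamma$ with probability at least $1/2$.

Given $\mathcal F_n$ and $\tau>n$, the optimizer has law $\pi$ and is independent of $x_{n+1}$. If it is among the sites counted by $\phi(x_{n+1})$, the query either hits it or at least halves the gap containing it. At a typical time this has conditional probability at least $1/(16n_0M)$. It can happen at most $1+\log_2N$ times, so
$$\mathbb E[\tau]=\sum_{n<N}P(\tau>n)\le16n_0M(1+\log_2N)+N^{-4}\le CM\log^4N.$$

**The bound $\sqrt N\log^2N$.** By (10), with probability at least $1-CN^{-3}$ we have $f\in\mathcal G$ and every query up to $\tau$ is live. Since $\tau\le N$, it suffices to bound $\tau$ on this event.

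Give a query class $j$ if its distance from the nearest observed site lies in $[2^j,2^{j+1})$. Queries of class $j$ are $2^j$-separated. By both parts of Lemma 6, each has value at most $2H_j$ above the best value at the time of its selection.

The best value ranges over an interval of length at most $C_1\sqrt{N\log N}$. Cover this interval by $C\sqrt{N/2^j}$ windows of length $H_j$. Fix a window, and consider the class-$j$ queries selected while the best value lies in it. When the last of them is selected, all the earlier ones have values at most $3H_j$ above the current best. Lemma 6 bounds their number by $C\log^2N$. Summing over windows and classes gives
$$\tau\le C\log^2N\sum_{j\ge0}\sqrt{N/2^j}\le C\sqrt N\log^2N.\qquad∎$$
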